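# Characterizing and Eliminating the Labeling Trick in Graph Neural Networks via Path-Bottleneck Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Entity labels increase the logical expressive power of graph neural networks (GNNs) for knowledge graph reasoning, but a prediction that depends on particular labels does not transfer to new entities. We determine how much power remains when renaming the labels must not change the prediction. A first-order query is computed by such a network if and only if it is built from nested tree-shaped rules with inequalities and Boolean connectives. The upper bound covers arbitrary continuous layers, exact sign tests, and all commutative and associative aggregations built from them. We then remove the labels. A network of width $d$ and depth $L$ is equivalent to a label-free network whose states refer to at most $(L+1)d$ entities, and for first-order queries this network runs in linear time. Finally, we derandomize random node features under max or bounded-count aggregation: every query answered with bounded error on all graphs belongs to the same logic, with no first-order assumption.

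## 1 Introduction

A knowledge graph (KG) records facts $r(w,v)$ between entities, and KG reasoning predicts missing facts from observed ones. A conditional GNN (C-GNN) marks a source entity with a predicate $P_h$, passes messages, and scores each target $v$. Its first-order expressive power is the counting modal logic CML (Barceló et al. 2020; Huang et al. 2023; Qiu et al. 2024).

CML cannot tell whether two reasoning paths pass through the same entity. Put $\psi(z):=\exists u\,(P_h(u)\wedge r_1(u,z))$ and consider

$$T(v):=\exists z,z',y,y'\ \big(\psi(z)\wedge r_2(z,y)\wedge r_3(y,v)\wedge\psi(z')\wedge r_4(z',y')\wedge r_5(y',v)\big).$$

Adding $z=z'$ gives the rule $U$, and adding $z\ne z'$ gives a rule $T_{\ne}$. A C-GNN expresses $T$, but neither $U$ nor $T_{\ne}$.

Qiu et al. (2024) address this by giving entities their own labels. Yu et al. (2025) observe that rules tied to these labels cover fewer instances and fail on unseen entities. Their PN-GNN instead pools over entities on paths from the source to the target. This leaves two questions. Which rules do labels make expressible when the prediction may not depend on which label is which? Can all of that power be obtained from entities on the reasoning paths, without labels?

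We answer both questions for networks of fixed size that work on KGs of every size. Our contributions are:

- **An exact characterization.** Among first-order queries, label-invariant C-GNNs compute exactly CML extended by inequalities (Theorem 7). Thus they express $T_{\ne}$, but neither $U$ nor any other new set of ordinary rules (Corollary 8).
- **Label elimination.** Every label-invariant C-GNN is equivalent to a label-free *Path-Bottleneck GNN* (PB-GNN), whose states refer to boundedly many entities (Theorem 9).
- **Derandomization.** Every query computed with bounded error from random node features, by a finite-state network with bounded counting, is computed exactly by a linear-time PB-GNN (Theorem 10).

## 2 Related Work

### Expressivity of Graph Neural Networks

Random features give universality when the network may depend on the graph size (Abboud et al. 2021; see also Sato, Yamada, and Kashima 2021). Nerem et al. (2026) study approximation across sizes under a Lipschitz condition.

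The closest work is that of Soeteman et al. (2026). They study networks whose output is the same for all unique identifiers, and obtain upper bounds in order-invariant first-order logic for certain classes. Our invariance condition also covers repeated labels. Under this stronger condition we obtain an exact syntax and a label-free architecture.

Eliminating the values of identifiers is an old theme in distributed computing (Naor and Stockmeyer 1995) and databases (Benedikt et al. 1998). We borrow several tools:

- least supports and contextual equivalence from nominal automata theory (Bojańczyk 2013; Pitts 2013), where a related logic for data words is due to Colcombet, Ley, and Puppis (2015);
- the Borsuk–Ulam theorem as a source of aggregation collisions (Corso et al. 2020);
- representative families (Lovász 1977; Monien 1985).

### Knowledge Graph Reasoning based on GNN

C-GNNs abstract models such as NBFNet (Zhu et al. 2021). Yu et al. (2025, Lemma 8) separate the graphs depicting $U$ and $T$ by checking that $T$ holds and that a certain path neighbor is unique. That test is not equivalent to $U$ on all KGs. Its analogue here is $T\wedge\neg T_{\ne}$, which implies $U$. PB-GNN develops their idea that a unique path neighbor can replace a constant.

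Efficient evaluation of a single acyclic rule with inequalities is known, through color coding (Alon, Yuster, and Zwick 1995; Papadimitriou and Yannakakis 1999). Our main work is the converse: nested rules of this kind account for every first-order query that label-invariant networks compute.

## 3 Background

### Knowledge Graphs and Queries

Fix finitely many relations and unary predicates. A KG has a finite entity set $\mathcal E$ and a fact set $\mathcal T$. Write $N_r(v)=\{w:r(w,v)\}$, and let $P(v)$ list the unary predicates of $v$. A *query* assigns a truth value to each KG and target entity.

As in the usual logical analysis, $P_h$ is an ordinary unary predicate. Inverse relations, if used, are further relation symbols. All hypotheses refer to all KGs over the vocabulary.

A *labeling* is any map $\ell:\mathcal E\to\mathbb R$, and $x\sim y$ means $\ell(x)=\ell(y)$. First-order formulas on labeled KGs may use $\sim$. A plain KG is read with distinct labels, so that $\sim$ is equality.

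### Conditional Graph Neural Networks with Labels

A network of width $d$ and depth $L$ computes vectors in $\mathbb R^d$ by

$$\mathbf h_v^{0}=\mathrm{INIT}(P(v),\ell(v)),\qquad \mathbf h_v^{t+1}=\mathrm{UPDATE}^t\Big(\mathbf h_v^t,\bigoplus_{r,\ w\in N_r(v)}\mathrm{MSG}^t_r(\mathbf h_w^t)\Big).$$

The operation $\oplus$ is commutative and associative, and an empty aggregate has a fixed value. The output is any function of $\mathbf h_v^L$. All other maps, including $\oplus$, are *tame*: finite compositions of continuous maps and the sign function.

This covers sum, max, min and mean aggregation and their combinations. Some such restriction is necessary, because arbitrary functions can encode a whole labeled neighborhood in one real number.

**Definition 1 (Label Invariance).** A network is *label-invariant* if replacing $\ell$ by $\pi\circ\ell$ never changes its output, for any permutation $\pi$ of $\mathbb R$.

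Only the output is constrained. Hidden states may use the label values freely.

## 4 Logical Expressive Power of the Labeling Trick

**Definition 2 ($\mathrm{CML}^{\ne}$).** Formulas have one free variable. They are built from unary predicates, Boolean connectives and *rules*

$$\exists y_1,\dots,y_k\ \Big(\bigwedge_{i=1}^k r_i(y_i,y_{p(i)})\wedge\bigwedge_{i=0}^k\varphi_i(y_i)\wedge\bigwedge_{(i,j)\in E}y_i\not\sim y_j\Big).$$

Here $y_0$ is free, $p(i)<i$, the $\varphi_i$ are previously built formulas or $\top$, and $E$ is any set of pairs. Variables with the same parent and relation must take distinct values. A satisfying assignment is a *match*. The *depth* of a rule is the maximum, over $i$, of the distance from $y_i$ to $y_0$ plus the depth of $\varphi_i$.

The condition on siblings gives the counting quantifiers of CML. A rule without that condition is a finite disjunction of rules with it, obtained by merging siblings.

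**Lemma 3.** *Every $\mathrm{CML}^{\ne}$ formula is computed by a label-invariant C-GNN with sum aggregation.*

For the converse, fix a label-invariant network and put $D=(L+1)d$. The unraveling $\mathrm{Unr}_t(v)$ has a root with the predicates and label of $v$. For $t>0$, the root has an $r$-child $\mathrm{Unr}_{t-1}(w)$ for each $w\in N_r(v)$. This tree determines $\mathbf h_v^t$ and the truth of all formulas of depth at most $t$.

A *$t$-tree* is a finite labeled tree of height at most $t$. A *$t$-forest* is a finite multiset of $t$-trees, each with a relation. Write $Z\approx Z'$ if exchanging them, with their roots at depth $L-t$ of any $L$-tree, never changes the output. A forest may form just part of the children of a node.

**Lemma 4.** *Every tree or forest $Z$ has a least finite set $\mathrm{supp}(Z)$ such that $\pi Z\approx Z$ whenever $\pi$ fixes that set pointwise. Moreover, $|\mathrm{supp}(Z)|\le D$.*

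Let $R(\bar k,\bar p)$ denote a tree whose distinct labels are divided into a *kernel* $\bar k$ and a possibly empty *petal* $\bar p$. A *sunflower* is a forest of copies $R(\bar k,\bar p_1),\dots,R(\bar k,\bar p_M)$ with the same relation and pairwise disjoint petals.

**Lemma 5.** *Suppose that the query is first-order, or that $\oplus$ is max or min in each coordinate. There is an $M$ such that $F+Y\approx F$ for every sunflower $F$ with $M$ members and every further copy $Y=R(\bar k,\bar p)$ with the same kernel and relation.*

**Lemma 6.** *Under the same hypothesis, for each $t\le L$ there are finitely many formulas $\theta_i$ and rules $\beta_i$, of depth at most $t$, with the following properties.*

1. *Every $t$-tree $Z$ satisfies exactly one $\theta_i$, and then $\beta_i$ has a match in $Z$.*
2. *The predicates and label equalities of any such match depend only on $i$.*
3. *The subtree formed by any such match is $\approx Z$.*

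These lemmas give the characterization (see Appendix A.1 for the proofs).

**Theorem 7.** *A first-order query on labeled KGs is computed by a label-invariant C-GNN if and only if it is definable in $\mathrm{CML}^{\ne}$. With max and min aggregation, every query computed by a label-invariant C-GNN is so definable.*

An *ordinary rule* is an existentially quantified conjunction of relational atoms and unary predicates, of any shape. The next result needs no first-order hypothesis.

**Corollary 8.** *If a label-invariant C-GNN computes a possibly infinite disjunction of ordinary rules on plain KGs, then that disjunction is equivalent to finitely many ordinary tree-shaped rules. A C-GNN without labels therefore computes it. No C-GNN computes $U$, even if correctness is required only for injective labelings.*

Inequalities nevertheless add considerable power. A chain rule with distinct internal variables expresses Hamiltonicity on graphs of a given order. By Dawar (1998), no fixed-dimensional Weisfeiler–Leman test bounds all of $\mathrm{CML}^{\ne}$.

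## 5 Path-Bottleneck GNN

### Method

To evaluate $T_{\ne}$, each branch needs only one of three messages: there is no candidate for $z$; this entity is the only candidate; there are at least two. An entity is mentioned only when all matching paths pass through it. The target accepts if both branches have candidates, unless both name the same sole candidate.

In general, a PB-GNN state consists of a *tag* from a countable set and a bounded tuple of *pointers* to entities. The tuple is taken up to a permutation group specified by the tag. An operation sees only the tags of its arguments and which pointers coincide. It returns a tag and some of those pointers. The network computes

$$s_v^0=\mathrm{INIT}(P(v),v),\qquad s_v^{t+1}=\mathrm{UPDATE}^t\Big(P(v),v,\ \mathop{\mathrm{MERGE}^t}_{r,\ w\in N_r(v)}\mathrm{MSG}^t_r(s_w^t)\Big),$$

where MERGE is commutative and associative. The output depends on the final tag.

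Pointers have no numerical values, order or embeddings, so a PB-GNN is isomorphism-invariant by construction. With finitely many tags, every operation is a table lookup, and all targets for one source are scored in time $O(|\mathcal E|+|\mathcal T|)$.

### Logical Expressive Power of PB-GNN

**Theorem 9.** *On plain KGs, every label-invariant C-GNN of width $d$ and depth $L$ is equivalent to a PB-GNN of depth $L$ with at most $(L+1)d$ pointers per state. Every $\mathrm{CML}^{\ne}$ formula is computed by a PB-GNN with finitely many tags.*

The other common way to make labels inductive is to draw them at random. A *finite-state random-feature network* gives the entities independent, identically distributed features and has finitely many states. For each relation and state, its aggregation sees the number of neighbors in that state, truncated at a fixed $c$. Label invariance is not assumed.

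**Theorem 10.** *If a finite-state random-feature network answers a query with error at most $1/3$ on every plain KG and target, then the query is definable in $\mathrm{CML}^{\ne}$. Hence a PB-GNN answers it exactly, in linear time.*

The proofs are in Appendices A.2 and A.3.

Theorem 10 also covers continuous max/min networks with features in a compact set, provided that a continuous score is correct by a fixed margin with probability at least $2/3$. Their states lie in compact sets independent of the KG. By uniform continuity, rounding the states to a fine finite grid changes the score by less than the margin.

A restriction on aggregation is necessary. With features uniform in $\{1,2,3\}$, comparing two sums decides whether $N_r(v)=N_s(v)$ with error at most $1/3$. This query is not in $\mathrm{CML}^{\ne}$, as noted after the proof of Corollary 8.

## 6 Conclusion

For first-order queries, the part of the labeling trick that survives renaming is exactly the inequality atom. Boundedly many pointers to entities on the reasoning paths recover all of it. They also replace random features under bounded aggregation.

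These results concern expressiveness, not training, and the constants in Lemma 6 grow very quickly with depth. Theorem 7 assumes invariance for all labelings, including those with repeated labels. We leave open whether its conclusion for plain KGs follows from invariance on injective labelings alone.

## Appendix A. Proof

### A.1 The Logical Expressiveness of the Labeling Trick

For use in A.3, we prove Lemmas 3–6 for slightly more general outputs. An *open rule* $\alpha$ may also contain constraints $\ell(y_i)\ne x_j$, where $\bar x$ is a tuple of parameters. Its tests $\varphi_i$ remain parameter-free. It defines the relation $\alpha(v)=\{\bar x:\alpha\text{ holds at }v\}$.

We allow the output to be a finite tuple of relations on $\mathbb R$, determined by $\mathbf h_v^L$. Invariance then means that renaming the labels renames the output. First-order means that membership of $\bar x$ is first-order definable using $\sim$ and tests $\ell(y)=x_j$. Boolean queries are the case of arity zero.

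**Proof of Lemma 3.** Consider an open rule whose tests have been computed as $0/1$ features. Put

$$W(v;\bar x)=\sum\ \prod_{(i,j)\in E}(\ell(y_i)-\ell(y_j))^2\prod_{\text{constraints }\ell(y_i)\ne x_j}(\ell(y_i)-x_j)^2.$$

The sum ranges over assignments with $y_0=v$ that satisfy everything except possibly the label inequalities. The rule holds exactly when $W>0$.

Express sibling distinctness by factors $1-[y_i=y_j]$, and expand all products. Identifying siblings leaves a tree. Each coefficient of $W$, as a polynomial in $\bar x$, is therefore a fixed linear combination of sums, over homomorphisms from a tree, of products of unary weights. Such a sum is computed from the leaves by

$$f_i(v)=\mathrm{weight}_i(v)\prod_{j:\,p(j)=i}\ \sum_{w\in N_{r_j}(v)}f_j(w).$$

Thus sum aggregation computes the coefficients of $W$, which determine $\alpha(v)$. Without parameters, one sign test gives the truth value. Boolean connectives are polynomial operations. By induction, a formula or open rule of depth $t$ needs only $t$ layers. ∎

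The relation $\approx$ is an equivalence. It is preserved by placing both sides in a larger tree or forest, because contexts compose. By label invariance, $Z\approx Z'$ implies $\pi Z\approx\pi Z'$.

The *history* of a $t$-tree is $(\mathbf h^0,\dots,\mathbf h^t)$ at its root. The history of a nonempty $t$-forest lists the aggregates of its messages at times $0,\dots,t$. A history has at most $D$ coordinates. Since $\oplus$ is commutative and associative, equal histories imply $\approx$.

**Proof of Lemma 4.** Let $Z$ have $m$ distinct labels, and let $Z(p)$ be the result of replacing them by $p\in\mathbb R^m$. If $m\le D$, these labels already form a support of the required size. Suppose $m>D$.

A continuous real function on a nonempty open set has constant sign on some nonempty open subset. Apply this successively to the finitely many sign tests in the computation. The history $H(p)$ of $Z(p)$ is then continuous on a box whose $m$ sides are pairwise disjoint open intervals. Let $c$ be its center.

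The real polynomials $q$ of degree at most $D$ with unit coefficient vector form the sphere $S^D$. For small $\varepsilon>0$, all points

$$p(q)=c+\varepsilon\,(q(1),\dots,q(m))$$

lie in the box. The Borsuk–Ulam theorem states that a continuous map $S^D\to\mathbb R^D$ agrees on some antipodal pair. Hence $Z(p(q))\approx Z(p(-q))$ for some $q$. These tuples agree on $I=\{i:q(i)=0\}$ and share no other entries. Also $|I|\le D$.

Let $a,b$ be injective tuples that agree on $I$. Choose an injective tuple $e$ that agrees with them on $I$ and has new entries elsewhere. Both $(a,e)$ and $(b,e)$ are renamings of $(p(q),p(-q))$, so $Z(a)\approx Z(e)\approx Z(b)$. The labels in the positions $I$ therefore support the class of $Z$.

Finite supports under permutations of an infinite set are closed under intersection (Pitts 2013, Chapter 2). So there is a least one, and $\mathrm{supp}(\pi Z)=\pi\,\mathrm{supp}(Z)$. ∎

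**Proof of Lemma 5.** Take $M>D$. In the first-order case, also take $M$ at least the quantifier rank.

Exchanging two petals fixes a sunflower, and hence fixes its least support as a set. If the sunflower has at least $M$ members, a petal label in that support would force at least $M$ labels into it. So its support lies in the kernel, and its petals may be replaced by new ones.

Fix a context and a parameter tuple. Replace $F$ by a sunflower $F'$ with new petals. Now $F'+Y$ is itself a sunflower, so the petal of $Y$ may be made new as well. It remains to compare $M$ and $M+1$ copies whose petals occur nowhere else and avoid the parameters.

In the first-order case, Duplicator wins the $M$-round Ehrenfeucht–Fraïssé game on the two resulting trees. She answers identically in the context, pairs each newly visited copy with an unvisited copy, and plays corresponding nodes in paired copies. This preserves $\sim$, since different copies share exactly their kernel labels.

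In the max/min case, at most $D$ copies suffice to attain every coordinate of the history. So one of the $M+1$ copies can be dropped. The remaining sunflower is $\approx F$ by renaming its petals. ∎

We use the following elementary fact twice. Say that $k$-tuples *surround* a $k$-tuple $g$ if they all agree with $g$ on exactly the same proper subset $I$ of positions, and their sets of entries outside $I$ are pairwise disjoint.

**Fact A.1.** *If $g\notin A$ and no $M$ members of $A$ surround $g$, then there is a set $H$ with $|H|\le 2^kkM$ such that every $a\in A$ has $a_j\in H\setminus\{g_j\}$ for some $j$.*

*Proof.* For each $I$, take a maximal surrounding family and put its entries outside $I$ into $H$. By maximality, every tuple with agreement set $I$ meets these entries at a position outside $I$. ∎

**Proof of Lemma 6.** For $t=0$, let the $\theta_i$ specify the unary predicates, and let $\beta_i$ have one variable. Assume the lemma for $t$, and let $Z$ be a $(t+1)$-tree.

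*The skeleton.* Group the children of the root by their relation $r$ and their formula $\theta_i$. If $\beta_i$ has $k$ variables, put

$$\Delta=2^kk^2M,\qquad N=\binom{k+\Delta}{k}.$$

Let $n_{r,i}$ be the size of the group, truncated at $MN$. The *skeleton* is the rule whose root has the predicates of the root of $Z$ and has $n_{r,i}$ children of relation $r$ carrying $\theta_i$ and a copy of $\beta_i$. It has a match in $Z$. There are finitely many skeletons, and a CML formula in the $\theta_i$ specifies which one belongs to $Z$. When $n_{r,i}=MN$, divide these copies into $M$ blocks of size $N$.

*The score.* Treat distinct labels as independent indeterminates. For a $k$-tuple $a$ of labels, let $\nu(a)$ be the vector of all $N$ monomials of degree at most $\Delta$, evaluated at $a$. The *score* of a skeleton match is the sum, over all blocks, of the rank of their vectors $\nu(a)$ over the field of rational functions. It depends only on the equality pattern of the labels. Identifying labels cannot increase it.

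Order the equality patterns by score, then by number of distinct labels, breaking the remaining ties in a fixed way. A proper refinement of a pattern is then strictly greater. For a pattern $\sigma$, let $\beta_\sigma$ be the skeleton together with all the inequalities of $\sigma$.

A pattern $\sigma$ is the greatest one realized in $Z$ exactly when $\beta_\sigma$ holds and $\beta_{\sigma'}$ fails for all $\sigma'>\sigma$. In that case, every match of $\beta_\sigma$ has exactly the pattern $\sigma$. Let the new formulas $\theta$ specify the skeleton and its greatest realized pattern, and let the new rules be the $\beta_\sigma$. They have depth at most $t+1$ and satisfy properties 1 and 2.

*Property 3.* Fix a match of $\beta_\sigma$. For each unmatched child, choose any match of its rule $\beta_i$. By induction, we may replace every child by its matched subtree. We show that each unmatched child can then be deleted.

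Let $g$ be the label tuple of such a child. Its group has $M$ blocks, and $\nu(g)$ lies in the span of each. Otherwise the $N$ vectors of some block would be dependent, and exchanging a redundant child for this one would increase the score.

If every block contains $g$, Lemma 5 applies with empty petals. Otherwise, let $A$ be a block without $g$. If no $M$ of its tuples surround $g$, take $H$ from Fact A.1. The polynomial

$$\prod_{j=1}^k\ \prod_{b\in H\setminus\{g_j\}}(x_j-b)$$

has degree at most $\Delta$ and vanishes on $A$ but not at $g$. This is impossible, because $\nu(g)$ lies in the span of $\nu(A)$.

So $M$ matched tuples surround $g$. They have the same internal equality pattern as $g$, and thus form a sunflower whose kernel $g$ shares. Lemma 5 deletes the child. The matched children are never deleted, so this works for all unmatched children in turn. ∎

The same argument shows that every forest is $\approx$ to one of bounded size.

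**Proof of Theorem 7.** Lemma 3 gives one direction. For the other, apply Lemma 6 with $t=L$. All $L$-trees satisfying $\theta_i$ are equivalent to renamings of one tree, so they have the same Boolean output. The network and the $\theta_i$ depend only on $\mathrm{Unr}_L(v)$. The query is therefore the disjunction of the accepting $\theta_i$. ∎

**Proof of Corollary 8.** Given a KG $\mathcal G$, let $\mathcal G'$ have $D+1$ copies of each entity, with the same unary predicates. Let a fact hold between copies whenever it holds between the originals. Give $\mathcal G'$ distinct labels.

In an unraveling of $\mathcal G'$, the forest of $r$-children of any node is fixed by permuting the copies of an entity. Its support is thus a union of sets of size $D+1$, and is empty by Lemma 4. Working from the root downward, rename each such forest with new labels. The output is unchanged, and in the end all labels are distinct. So the query has the same value on $\mathcal G'$ as on its depth-$L$ unraveling, read as a plain KG.

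A disjunction of ordinary rules is preserved by homomorphisms. The pointed KGs $\mathcal G$ and $\mathcal G'$ are homomorphically equivalent, and so are their unravelings. Hence every positive instance receives a homomorphism from a positive tree of height at most $L$.

Up to homomorphic equivalence there are finitely many such trees, by induction on the height and deletion of duplicate children (see also Wałęga and Cuenca Grau 2026). These trees are the required rules.

For the last assertion, take facts $r_1(u,z_i)$ and $r_2(z_i,y)$ for $1\le i\le D+1$, together with $r_3(y,v)$, $r_5(y',v)$ and $P_h(u)$. Fix distinct labels for $u,y,y',v$.

The collision step of Lemma 4 does not use invariance. Applied in a box that avoids these four labels, it gives labelings $p,p'$ of the $z_i$ with the same history at $y$. Some $p_i$ does not occur in $p'$. Form two KGs:

- Use $p$, and add $r_4(z_i,y')$.
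- Use $p'$, and add an entity $z'$ with label $p_i$ and facts $r_1(u,z')$ and $r_4(z',y')$.

Both labelings are injective and give the same states at $v$. Only the first KG satisfies $U$. ∎

The query $N_r(v)=N_s(v)$, with both sets nonempty, remains true in $\mathcal G'$ and becomes false in its unraveling with distinct labels. By the argument above and Lemma 3, it is not in $\mathrm{CML}^{\ne}$.

### A.2 The Logical Expressiveness of PB-GNN

**Proof of Theorem 9.** Let $s_v^t$ be the $\approx$-class of $\mathrm{Unr}_t(v)$, and let messages be classes of forests. MSG forms a one-tree forest, MERGE takes the union, and UPDATE adds a root. These operations are well defined on classes and commute with renaming. The class $s_v^L$ determines the output.

There are countably many classes up to renaming, and we use these orbits as tags. For each tag, fix a representative class and an enumeration of its least support. Any class in the orbit is specified by the image of that enumeration, up to the permutations that fix the representative. By Lemma 4, this takes at most $D$ pointers.

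The result of an operation is supported by the union of its arguments' supports. The tags and pointer coincidences determine the arguments jointly up to renaming. They therefore determine the resulting tag and pointers. Identifying the distinct labels of a plain KG with its entities gives a PB-GNN.

For a $\mathrm{CML}^{\ne}$ formula, start from the network of Lemma 3. By Lemma 6 and the remark after its proof, every class has a member of bounded size. So there are finitely many tags. ∎

### A.3 The Logical Expressiveness of Random Features

**Proof of Theorem 10.** Suppose that the query $Q$ is not definable. We construct one countable KG in which a positive and a negative target have the same acceptance probability, and then return to finite KGs.

*Step 1: Pruning.* Let $S$ be the state set and $\mathcal R$ the relation set. Fix a finite KG, a target and an entity $a$. For given features, mark up to $c$ facts into $a$ for each layer, relation and sender state, so that the marked facts realize all truncated counts. Deleting an unmarked fact changes no state.

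If deleting a fact changes $Q$, it changes the network's output with probability at least $1/3$. So at most $s=3Lc|\mathcal R||S|$ facts into $a$ have this property. Deleting other facts one at a time gives:

> $(*)$ Every set $E$ of facts into $a$ extends to a set $E'$ with $|E'|\le|E|+s$ such that deleting all other facts into $a$ preserves $Q$ at the target.

*Step 2: A limit KG.* Enumerate the formulas of $\mathrm{CML}^{\ne}$. For each $m$, some positive and some negative instance agree on the first $m$ formulas. Otherwise $Q$ would be a Boolean combination of them. Take the disjoint union of these two instances and add $m$ isolated entities. This preserves their values, because the network is local.

Let $\mathcal U$ be an ultraproduct of these KGs over a nonprincipal ultrafilter on $\mathbb N$. Its targets $v^+,v^-$ satisfy the same formulas. We use two standard facts (Chang and Keisler 1990).

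- A first-order statement holds in $\mathcal U$ exactly when it holds in almost all factors.
- $\mathcal U$ is $\aleph_1$-saturated: countably many first-order conditions with parameters can be met simultaneously if every finite subset can.

In particular, $\mathcal U$ is uncountable.

Define $Q$ on an ultraproduct by its value in almost all factors. Then $(*)$ holds for finite $E$, both in $\mathcal U$ and after any finite sequence of such prunings.

*Step 3: Profiles.* For each $t$, enumerate the open rules $\alpha_1,\alpha_2,\dots$ of depth at most $t$, beginning with $y_0\ne x$. Here labels are identified with entities. Put

$$\tau_{t,m}(a)=(\alpha_1(a),\dots,\alpha_m(a)),$$

and let $\tau_t(a)$ be the whole sequence.

Apply Lemmas 3 and 6 to the output $\tau_{t,m}$, with $L=t$. If $a$ satisfies $\theta_i$, then in every match of $\beta_i$ at $a$, a fixed tuple $\bar y_i$ of variables lists the least support $K_{t,m}(a)$ of $\tau_{t,m}(a)$. Moreover, fixed quantifier-free equality formulas define $\tau_{t,m}(a)$ from this list. Both claims hold because the output equals that of the matched subtree, which is a renaming of one fixed tree.

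These defining equivalences are first-order, so they also hold in $\mathcal U$. Put $K_t(a)=\bigcup_m K_{t,m}(a)$. This countable set contains $a$.

*Step 4: Transferring neighbors.* Suppose that $\pi$ is a permutation of $\mathcal U$ with $\pi\tau_{t+1}(a)=\tau_{t+1}(a')$, and let $w\in N_r(a)$. We claim that one of the following holds.

- **(a)** $\pi w\in N_r(a')$ and $\pi\tau_t(w)=\tau_t(\pi w)$.
- **(b)** There are $J\subseteq K_t(w)\setminus\{w\}$ and permutations $\pi_1,\pi_2,\dots$ that agree with $\pi$ on $J$, such that $\pi_nw\in N_r(a')$, $\pi_n\tau_t(w)=\tau_t(\pi_nw)$, and the sets $\pi_n(K_t(w)\setminus J)$ are pairwise disjoint.

Fix $m$. Let $w$ satisfy $\theta_i$, with support list $g$. Let $A'$ contain the values of $\bar y_i$ in all matches of $\beta_i$ at $r$-neighbors of $a'$ that satisfy $\theta_i$.

For finite sets $H_j$, consider the statement that some $r$-neighbor satisfies $\theta_i$ and has a list whose $j$-th entry avoids $H_j$ for every $j$. This is an open rule of depth at most $t+1$. For any finite $H$, it holds at $a'$ with $H_j=H\setminus\{\pi g_j\}$, because $g$ witnesses the corresponding statement at $a$.

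By Fact A.1, either $\pi g\in A'$, or arbitrarily large families in $A'$ surround $\pi g$. In the second case one agreement set works for all sizes. Let $J_m$ consist of the entries of $g$ in that agreement set, or of all its entries in the first case. Pass to a subsequence along which the indicators of $J_m$ converge pointwise to that of some $J\subseteq K_t(w)$.

We seek injections $\pi_n:K_t(w)\to\mathcal U$ that agree with $\pi$ on $J$ and have pairwise disjoint images off $J$. They must also send $w$ into $N_r(a')$ and carry every $\tau_{t,m}(w)$ to $\tau_{t,m}(\pi_nw)$. By Step 3, these are countably many first-order conditions on the values of the $\pi_n$. Any finite number of them is met by taking a large $m$ in the subsequence. Saturation supplies the injections, and they extend to permutations of $\mathcal U$.

If $w\notin J$, this is (b). If $w\in J$, all the sets $\pi_nK_t(w)$ equal $K_t(\pi w)$. Disjointness then forces $J=K_t(w)$, which gives (a).

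*Step 5: A countable KG.* By closing off in countably many rounds, choose a countable induced sub-KG $X$ containing $v^\pm$ and a countable group $\Pi$ of permutations preserving its entity set, such that:

1. For each $a\in X$ and each $t$, $X$ contains $K_t(a)$ and infinitely many other entities.
2. $\Pi$ contains all transpositions of $X$. It also contains a sequence as in (b) whenever one is needed for $\pi\in\Pi$ and $a,a',w\in X$.
3. For either target, any finite sequence of prunings within $X$, and any finite set $E$ of facts of $X$ into one entity, $X$ contains a set $E'$ as in $(*)$.
4. Some $\pi_0\in\Pi$ carries $\tau_L(v^+)$ to $\tau_L(v^-)$.

To find $\pi_0$, note that $v^+$ and $v^-$ satisfy the same $\theta_i$ for each $m$. The bijections $K_{L,m}(v^+)\to K_{L,m}(v^-)$ that carry $\tau_{L,m}(v^+)$ to $\tau_{L,m}(v^-)$ thus form finite nonempty sets, compatible under restriction. König's lemma gives a coherent choice, which extends to a permutation.

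*Step 6: Equal profiles give equal states.* Run the network on $X$ with independent features $\xi$. Truncated counts are well defined even at infinite degrees. We show by induction on $t$ that, for $a,a'\in X$ and $\pi\in\Pi$,

$$\pi\tau_t(a)=\tau_t(a')\quad\Longrightarrow\quad \mathbf h_a^t(\xi\circ\pi)=\mathbf h_{a'}^t(\xi)\ \text{ almost surely}.\tag{1}$$

For $t=0$, the hypothesis gives $\pi a=a'$ and $P(a)=P(a')$, so (1) holds.

Assume (1) for $t$. Applied to transpositions, it shows that $\mathbf h_w^t$ is almost surely invariant under finite permutations of the features outside $K_t(w)$. The Hewitt–Savage law says that events invariant under finite permutations of an infinite i.i.d. sequence have probability $0$ or $1$. Hence $\mathbf h_w^t$ is almost surely a function of the features on $K_t(w)$.

Now assume the hypothesis of (1) for $t+1$, and let $w\in N_r(a)\cap X$. In case (a), the neighbor $\pi w$ of $a'$ has the state $\mathbf h_w^t(\xi\circ\pi)$.

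In case (b), condition on the features on $\pi J$. The states $\mathbf h^t_{\pi_nw}(\xi)=\mathbf h_w^t(\xi\circ\pi_n)$ are then independent, each with the conditional law of $\mathbf h_w^t(\xi\circ\pi)$. There are finitely many states, so the value of $\mathbf h_w^t(\xi\circ\pi)$ almost surely has positive conditional probability. It therefore occurs at infinitely many $r$-neighbors of $a'$.

Consequently, every truncated count at $a$ under $\xi\circ\pi$ is at most the corresponding count at $a'$ under $\xi$. Using $\pi^{-1}$ gives the reverse inequality. The previous states of $a$ and $a'$ agree by induction, so (1) follows.

By condition 4, $v^+$ and $v^-$ have the same acceptance probability in $X$.

*Step 7: Returning to finite KGs.* Start at $v^+$ and process the entities in breadth-first order along retained incoming facts, up to distance $L-1$.

At the $j$-th entity, choose finitely many incoming facts of $X$ that realize all its truncated counts in the run on $X$, with probability at least $1-2^{-j}/10$. Such a set exists because, for every $\xi$, finitely many facts realize these counts. Extend the set by condition 3, and prune $\mathcal U$ accordingly.

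After finitely many steps, $Q$ still holds at $v^+$, and the part of the pruned KG that determines the output at $v^+$ is finite and lies in $X$. By induction on the layers, this output agrees with the output on $X$ with probability at least $9/10$.

The same finite part determines the output in almost all pruned factors, and these are positive instances. So $v^+$ is accepted in $X$ with probability at least $2/3-1/10>1/2$. In the same way, $v^-$ is accepted with probability less than $1/2$. This contradicts Step 6.

Thus $Q$ is definable in $\mathrm{CML}^{\ne}$, and Theorem 9 gives the linear-time PB-GNN. ∎
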